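# The Price of Proper Learning When One Class Is Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many classification problems, only the records of the rare class are sensitive. Bassily, Moran and Nandi (2020) showed that halfspaces in $\mathbb R^d$ are learnable when positive examples require differential privacy and negative examples are public. Their learner combines up to $d$ halfspaces, and they asked for a proper one. We show that none exists for $d\ge2$, and we determine what a simpler output costs. Suppose the private class has probability $\pi\le 1/2$ and $\delta=o(1/n)$. Then the minimax error among classifiers that depend on $k\le d$ linear projections of the input converges to exactly $\pi(1-k/d)$. In high dimensions, a single halfspace therefore barely improves on ignoring the rare class. For $\pi\le1/3$, the same law holds for classifiers with a convex negative region even when the learner is told the margin. Convexity is essential here: given the margin, a nonconvex function of four projections learns at a rate that does not depend on it.

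## 1 Introduction

When classes are imbalanced, the need for privacy is often imbalanced too. Healthy volunteers in a screening study may agree to publish their records, while the few participants with the disease may not. A lender may be free to share the profiles of customers who repaid, but not of those who defaulted. These are also settings in which practitioners want simple models, and a linear score is often the only acceptable output.

Public data from the majority class is known to help. Halfspaces over $\mathbb R^d$ cannot be learned when all examples are private, but they can be learned when one class is public [BMN20]. The known learner does not output a halfspace, and [BMN20] left the construction of a proper learner open. We answer this question in the negative and find the full tradeoff. In the worst case, each linear projection that the classifier uses buys a $1/d$ share of the minority class.

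## 2 Background

### 2.1 Problem setting

We observe $n$ independent examples $(X_i,Y_i)$ from a distribution $P$ on $\mathbb R^d\times\{0,1\}$. The error of a classifier is $\operatorname{err}_P(h)=P(h(X)\ne Y)$. For $\pi\in(0,1)$, let $\mathcal P(\pi)$ contain the distributions with $P(Y=1)=\pi$ whose labels are given by a halfspace. Halfspaces may be open or closed, and we count $\emptyset$ and $\mathbb R^d$ among them.

For $\gamma\in(0,1]$, the subfamily $\mathcal P_\gamma(\pi)$ further requires that, almost surely, $X\in[-1,1]^d$ and
$$(2Y-1)(\langle w,X\rangle-\theta)\ge\gamma$$
for some unit vector $w$ and some $\theta\in\mathbb R$.

A learner $\mathcal A$ is **$(\varepsilon,\delta)$-private** if
$$\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$$
for every event $E$ and all datasets $S,S'$ that differ only in the covariate of one positive example. This is the label-determined privacy model of [BMN20].

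We measure the simplicity of a classifier by the number of directions it uses. A learner has **rank $k$** if it releases a matrix $W\in\mathbb R^{k\times d}$ and a function $f:\mathbb R^k\to\{0,1\}$, and predicts with
$$h(x)=f(Wx).$$
Apart from the usual measurability assumptions, $f$ is arbitrary. The learner is **convex** if $h^{-1}(0)$ is always convex.

A proper learner is convex of rank one, and a learner that outputs a union of $k$ halfspaces is convex of rank $k$. A neural network that reads its input only through a first layer of $k$ units has rank $k$.

For a family $\mathcal P$, define the minimax error
$$R_k(\mathcal P)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E\,\operatorname{err}_P(\mathcal A(S)),$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-private learners of rank $k$. Restricting the infimum to convex learners gives $R_k^{\rm cvx}(\mathcal P)$. The learner may depend on $\mathcal P$, so for $\mathcal P_\gamma(\pi)$ it knows the margin.

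### 2.2 Proper and improper learning

One consequence of our bounds can be stated immediately. Fix $\varepsilon>0$, $\pi\le1/2$ and $1\le k\le d$, and suppose $n\delta\to0$. Then
$$\lim_{n\to\infty}R_k(\mathcal P(\pi))=\pi\Big(1-\frac kd\Big).\tag{1}$$
Unions of $k$ halfspaces attain the limit. Always predicting the majority label has error $\pi$, so the best proper learner removes only a $1/d$ fraction of this error, however much data it has.

### 2.3 Related work

Private learning with public examples was introduced in [BNS13] and developed in [ABM19]. When both samples come from the same distribution, these papers learn every VC class properly. Bounded shifts between the samples are treated in [BBDSW24]. The shift in our setting is extreme, because the public sample contains none of the private class.

The closest work is [BMN20], which introduced the model and learned halfspaces with a number of examples roughly quadratic in $d$. Their learner uses Helly's theorem to build a finite list of classifiers from the public points. It then selects one with the exponential mechanism [MT07]. Our Proposition 1 adapts this construction.

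When all examples are private, thresholds over an infinite domain are not learnable [BNSV15, ALMM19]. Halfspaces have therefore been studied over finite grids [BMNS19, KMST20, KT26]. Proper and improper learning under pure privacy were separated in [BBKN14], using point functions. Our Lemma 1 is a list version of the interior point lower bound of [BNSV15], and its proof uses Ramsey's theorem in the manner of [ALMM19].

### 2.4 Our contributions

- **An exact law for the rank.** Theorem 1 and Proposition 1 give (1). This rules out a proper learner for every $d\ge2$. It also shows that no function of $d-1$ projections can replace the $d$ halfspaces of [BMN20].

- **The same law when the margin is known.** Theorem 2 shows that knowing the margin does not help convex learners, including proper ones, in the worst case over margins. The proof hides each positive example next to a segment that joins two negative examples.

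- **Four directions suffice without convexity.** Theorem 3 gives a rank-four learner for a known margin. Its error bound does not involve the margin. Thus the lower bound survives either a known margin or a nonconvex output, but not both.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 states the lower bounds, and Section 4 describes the learners. Section 5 lists open questions. All proofs are in Section 6.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $e_j$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes a universal constant. For $0\le j\le d$, the map $\Pi_j$ sets the first $j$ coordinates to zero, and
$$Z_j\sim\operatorname{Unif}\big(\{0\}^j\times[-1,0]^{d-j}\big).$$
In particular $Z_d=0$. The variables $Z_0,\dots,Z_d$ and $J\sim\operatorname{Unif}[d]$ are independent.

## 3 Lower bounds

### 3.1 Some intuition

**An unknown scale:** Let the negative examples be $Z_J$ and the positive examples be $Z_J+ae_J$, for a tiny $a>0$. The halfspace $\{x_j>0\}$ captures the positives with $J=j$ and no negatives. One halfspace can capture all $d$ types, but its weights must decay at a rate adapted to $a$. Releasing those weights reveals a bound on $1/a$. If $a$ varies suitably between examples, no private learner can produce such a bound.

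**A scale hidden on both sides:** A learner that knows the margin can simply use very rapidly decaying weights. To prevent this, we move each positive example a much smaller distance toward a second negative example $Z_0$. Weights that decay too slowly now classify it like $Z_J$, and weights that decay too quickly classify it like $Z_0$. The learner has to find a decay rate inside a hidden window.

### 3.2 Arbitrary classifiers

**Theorem 1.** *For all $1\le k\le d$, $n\ge1$, $\pi\in(0,1)$ and $\varepsilon,\delta\ge0$,*
$$R_k(\mathcal P(\pi))\ \ge\ \min\{\pi,1-\pi\}\,\Big(1-\frac kd\Big)(1-n\delta).$$

The proof is in Section 6.1.

**Proper learning:** Take $k=1$, $d\ge2$, $\pi=1/2$ and $\delta\le1/(2n)$. The minimax error is then at least $1/8$, for every sample size and every finite $\varepsilon$. This answers the question of [BMN20].

**Public data:** All the hard distributions share one fixed negative class. Additional public examples therefore cannot help.

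**The role of $\delta$:** The scale $1/n$ is the right one. Empirical risk minimization on $\lfloor n\delta\rfloor$ randomly chosen examples is $(0,\delta)$-private. It is a consistent proper learner when $n\delta\to\infty$.

### 3.3 Convex classifiers with a known margin

Each hard distribution in Theorem 1 has a positive margin, but that margin depends on the learner. The next result fixes it in advance.

**Theorem 2.** *For all $d,n\ge1$, $\varepsilon\ge0$ and $\eta\in(0,1)$, there is $\gamma>0$ such that, for all $1\le k\le d$, $\pi\in(0,1)$ and $\delta\ge0$,*
$$R_k^{\rm cvx}(\mathcal P_\gamma(\pi))\ \ge\ \min\Big\{\pi,\frac{1-\pi}2\Big\}\Big(1-\frac kd\Big)(1-2n\delta-\eta).$$

The proof is in Section 6.3. For $\pi\le1/3$, the leading term is again $\pi(1-k/d)$.

**The size of the margin:** The margin has to shrink with $n$, since for fixed $\gamma$ one can learn properly by selecting from a finite net. For fixed $d,\varepsilon,\eta$, our proof and the Ramsey bounds of [ER52] make $1/\gamma$ at most a tower of height $O(n)$. Beating the bound therefore takes $\Omega(\log^*(1/\gamma))$ examples.

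## 4 Concrete learners

Both of our learners follow one template. Write $\widehat{\operatorname{err}}$ for the error on the sample.

> **Algorithm 1: Selection from a public list**
>
> 1. Build a finite list $\mathcal L$ of classifiers from the negative examples, possibly using independent randomness.
> 2. Output $\hat h\in\mathcal L$ with probability proportional to $\exp(-\varepsilon n\,\widehat{\operatorname{err}}(\hat h)/2)$.

This is the exponential mechanism, so it is $(\varepsilon,0)$-private [MT07]. Suppose that $|\mathcal L|\le M$ and that $\mathcal L$ lies in a fixed class of VC dimension $v$. Then
$$\mathbb E\operatorname{err}_P(\hat h)\le\mathbb E\min_{h\in\mathcal L}\widehat{\operatorname{err}}(h)+C\sqrt{\frac vn}+\frac{2\log M}{\varepsilon n}.\tag{2}$$
The second term is the standard bound on the expected uniform deviation over a VC class [DL01]. The third holds because the distribution in step 2 has entropy at most $\log M$.

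### 4.1 Unions of halfspaces

**Proposition 1.** *For $1\le k\le d$, $n\ge2$ and $\varepsilon>0$, there is an $(\varepsilon,0)$-private learner that outputs a union of at most $k$ halfspaces and satisfies, for every $P\in\mathcal P(\pi)$,*
$$\mathbb E\operatorname{err}_P(\hat h)\le\pi\Big(1-\frac kd\Big)+C\sqrt{\frac{kd\log(2k)}n}+\frac{Ckd\log n}{\varepsilon n}.$$

The proof is in Section 6.5. This learner is convex and does not use the margin, so it matches both lower bounds.

### 4.2 A classifier with four directions

**Theorem 3.** *For $d,n\ge1$, $\varepsilon>0$ and $\gamma\in(0,1]$, there is an $(\varepsilon,0)$-private learner of rank four that satisfies, for every $\pi$ and every $P\in\mathcal P_\gamma(\pi)$,*
$$\mathbb E\operatorname{err}_P(\hat h)\le C\sqrt{\frac dn}+\frac{Cd\log(2dn)}{\varepsilon n}.$$

The proof is in Section 6.6. The classifier uses four affine functions $A_1,A_2,B_1,B_2$. It predicts $0$ when $A_1$ and $A_2$ are positive and the ratios $B_1/A_1$ and $B_2/A_2$ nearly agree. The two ratios come from two weightings of the coordinates that bracket the true one. The margin affects the magnitudes of these weights, but not our bound on the number of candidates.

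### 4.3 Comparison with previous work

**The learner of [BMN20]:** At $k=d$, Proposition 1 is essentially their construction. Our lower bounds show that its rank is optimal. They also show that keeping the best $k$ of its halfspaces is asymptotically optimal for every smaller rank, when the private class is rare.

**Lower bounds for thresholds:** The results of [BNSV15, ALMM19] hide a single real parameter from a private algorithm. They do not say how hiding it limits a classifier in $\mathbb R^d$ that also has public data. The new ingredient here is a geometric reduction in which one hidden scale obstructs all $d$ types of positive example, and each direction frees at most one type.

## 5 Discussion

A public majority class makes halfspaces privately learnable, but not by halfspaces. For a rare private class, we have identified the exact price of every rank from one to $d$.

Several questions remain. Our constants do not match for $\pi>1/2$ in Theorem 1, or for $\pi>1/3$ in Theorem 2. We do not know whether the rank in Theorem 3 can be reduced below four. Finally, both learners search lists whose size is exponential in $d$, and we make no claim about computational efficiency.

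## 6 Proofs

### 6.1 Proof of Theorem 1

Privacy enters both lower bounds only through the following lemma, which we prove in Section 6.2. Here differential privacy has its usual meaning, with every input coordinate protected.

**Lemma 1.** *Fix integers $N,K\ge1$ and $q\ge N$, and reals $\varepsilon\ge0$ and $\eta>0$.*

*(a) There is an integer $L$ with the following property. Let $\delta\ge0$, and let $\mathcal M$ be an $(\varepsilon,\delta)$-differentially private map from $[L]^N$ to sets of at most $K$ real numbers. Then there are a set $T\subset[L]$ of size $q$ and positive integers $s_-<\min T$ and $s_+>\max T$ such that*
$$\Pr\big(\mathcal M(u)\cap[s_-,s_+]\neq\emptyset\big)\le N\delta+\eta$$
*for every strictly increasing $u\in T^N$.*

*(b) If $\mathcal M$ is defined on $\mathbb N^N$, the same conclusion holds with $T\subset\mathbb N$ and the interval $[s_-,\infty)$.*

Fix a private learner of rank $k$, and fix $\eta\in(0,1)$.

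**The distributions:** For a finite nonempty set $T\subset\mathbb N$, let $P_T$ be the law of $(X,Y)$, where
$$Y\sim\operatorname{Ber}(\pi),\qquad s\sim\operatorname{Unif}(T),\qquad X=Z_J+Y2^{-s}e_J,\tag{3}$$
and all draws are independent. To see that $P_T\in\mathcal P(\pi)$, put $t=2^{-\max T}/4$ and $w=(t,t^2,\dots,t^d)$. Negative examples have $\langle w,X\rangle\le0$. Positive examples have
$$\langle w,X\rangle\ge2^{-s}t^J-2t^{J+1}\ge2t^{d+1}.$$

**Directions that the classifier misses:** Let $h(x)=f(Wx)$ be the output. Call $j\in[d]$ *dependent* if $We_j$ lies in the span of $We_{j+1},\dots,We_d$. The number of other indices is the rank of $W$, so at least $d-k$ indices are dependent.

For dependent $j$, let $v_j$ be the shortest vector that is supported on $\{j+1,\dots,d\}$ and satisfies $Wv_j=We_j$. Define
$$\Lambda(W)=\log_2\Big(1+\eta^{-1}\max_j\|v_j\|_1\Big),$$
where an empty maximum is zero. We have
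$$h(Z_j+2^{-s}e_j)=h(Z_j+2^{-s}v_j).$$
The total variation distance between $Z_j+2^{-s}v_j$ and $Z_j$ is at most $2^{-s}\|v_j\|_1$, since $Z_j$ is uniform on a unit cube in the coordinates that support $v_j$. This distance is at most $\eta$ when $s\ge\Lambda(W)$.

Let $p_j$ and $p_j^+$ be the probabilities that $h$ predicts $1$ on a fresh negative and a fresh positive example, respectively, given $J=j$. If $\Lambda(W)\le\min T$, then $p_j^+\le p_j+\eta$ for every dependent $j$. On that event,
$$\operatorname{err}_{P_T}(h)=\frac1d\sum_{j=1}^d\big[(1-\pi)p_j+\pi(1-p_j^+)\big]\ge\min\{\pi,1-\pi\}\Big(1-\frac kd\Big)(1-\eta).\tag{4}$$

**Choosing $T$:** Define $\mathcal M(s_1,\dots,s_n)$ as follows. Permute the inputs uniformly at random, generate one example from each by (3), run the learner, and return $\{\Lambda(W)\}$. For fixed auxiliary randomness, changing one input changes at most one positive covariate. Hence $\mathcal M$ is $(\varepsilon,\delta)$-differentially private.

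Apply Lemma 1(b) with $N=n$, $K=1$ and $q\ge n^2/\eta$. Independent uniform draws from $T$ are distinct with probability at least $1-\eta$, and the law of $\mathcal M$ does not depend on their order. Therefore, on a sample from $P_T$, the event $\Lambda(W)\le\min T$ has probability at least $1-n\delta-2\eta$. Combining this with (4) and letting $\eta\to0$ proves the theorem. ∎

### 6.2 Proof of Lemma 1

Put $\xi=\eta e^{-\varepsilon}/N$. Given an increasing $(N+2)$-tuple and $i\in[N]$, name its entries
$$u_1<\dots<u_i<a<b<u_{i+1}<\dots<u_N.$$
Call $i$ *heavy* for this tuple if $\mathcal M(u)$ meets $[a,b]$ with probability greater than $\xi$. Color each tuple by its set of heavy indices.

There are $2^N$ colors. By Ramsey's theorem [Ram30], for $L$ large enough there is $H\subset[L]$ with
$$|H|\ge\max\{3q+1,\ N+2\lceil K/\xi\rceil\}$$
on which all increasing $(N+2)$-tuples have the same color. The required $L$ depends only on $N,K,q,\varepsilon,\eta$.

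The common color is the empty set. Indeed, suppose that it contains $i$. Let $u$ consist of the $i$ smallest and the $N-i$ largest elements of $H$. From the remaining elements, form $\lceil K/\xi\rceil$ disjoint closed intervals. The expected number of these intervals that $\mathcal M(u)$ meets exceeds $K$, which is impossible.

Write $H=\{h_1<h_2<\cdots\}$ and set
$$T=\{h_3,h_6,\dots,h_{3q}\},\qquad s_-=h_2.$$
Let $s_+$ be any element of $H$ above $h_{3q}$, and fix an increasing $u\in T^N$. Put $a_1=s_-$ and $a_{N+1}=s_+$. For $2\le i\le N$, let $a_i$ be the predecessor of $u_i$ in $H$. The $N$ intervals $[a_i,a_{i+1}]$ cover $[s_-,s_+]$.

For each $i$, let $u'$ be obtained from $u$ by replacing $u_i$ with the predecessor $u_i'$ of $a_i$ in $H$. The spacing of $T$ gives
$$u_{i-1}<u_i'<a_i<a_{i+1}<u_{i+1},$$
where terms with indices $0$ and $N+1$ of $u$ are omitted. No index is heavy, so $\mathcal M(u')$ meets $[a_i,a_{i+1}]$ with probability at most $\xi$. By privacy, $\mathcal M(u)$ meets it with probability at most $e^\varepsilon\xi+\delta$. Summing over $i$ proves (a).

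For (b), the infinite Ramsey theorem provides an infinite $H$. The same bound then holds for arbitrarily large $s_+$, with $T$ and $s_-$ unchanged. Let $s_+\to\infty$. ∎

### 6.3 Proof of Theorem 2

Set
$$\zeta=\frac{\eta}{8d},\qquad\beta=\frac{\zeta}{20\sqrt d},\qquad\tau(s)=\beta^{(2d)^s}.$$
The map $\tau$ is a decreasing bijection from $\mathbb R$ to $(0,1)$, and $\tau(s+1)=\tau(s)^{2d}$. Let $L$ be given by Lemma 1(a) with $N=2n$, $K=d^2$, $q=2\lceil4n^2/\eta\rceil$ and tolerance $\eta/4$. We take
$$\gamma=(\tau(L)/8)^{d+1}.$$

**The distributions:** Given $T\subset[L]$ of size $q$, let $T_-$ and $T_+$ be its lower and upper halves. Define $P_T$ by drawing $Y\sim\operatorname{Ber}(\pi)$ and then drawing $X$ as follows. A negative example is $Z_0$ or $Z_J$, each with probability $1/2$. A positive example is
$$X=(1-b)Z_J+bZ_0+ae_J,\qquad a=\tau(s),\quad b=\tau(s'),\tag{5}$$
where $s\sim\operatorname{Unif}(T_-)$ and $s'\sim\operatorname{Unif}(T_+)$ are independent. All covariates lie in $[-1,1]^d$.

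To check the margin, let $t=\tau(\max T_-)/8$ and $w^*=(t,\dots,t^d)$. Then $a\ge8t$. Since $8t\le1/8$, we also have $b\le(8t)^{2d}\le t^d$. Negative examples satisfy $\langle w^*,X\rangle\le0$, while positive examples satisfy
$$\langle w^*,X\rangle\ge at^J-2t^{J+1}-2bt\ge4t^{d+1}.$$
Since $\|w^*\|\le1$ and $t^{d+1}\ge\gamma$, it follows that $P_T\in\mathcal P_\gamma(\pi)$.

**Choosing $T$:** Fix a private convex learner of rank $k$, and let $V$ be the row space of its output matrix. Call $s\in\mathbb R$ *critical* if $\tau(s)$ is a singular value of one of the restricted maps $\Pi_j|_V$. There are at most $kd\le d^2$ critical values.

Define $\mathcal M$ on $[L]^{2n}$ as follows. Permute the first $n$ inputs and the last $n$ inputs independently at random. Generate $n$ examples as above, taking the values of $s$ from the first group and those of $s'$ from the second. Run the learner and return its critical values. As in Section 6.1, this map is $(\varepsilon,\delta)$-differentially private.

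Take $T,s_-,s_+$ from Lemma 1(a). When the inputs are drawn from $T_-$ and $T_+$, a repetition has probability at most $\eta/4$. Hence, on a sample from $P_T$, the following event has probability at least $1-2n\delta-\eta/2$:
$$\text{no }\Pi_j|_V\text{ has a singular value in }[\sigma_{\rm lo},\sigma_{\rm hi}],\qquad \sigma_{\rm lo}=\tau(s_+),\quad\sigma_{\rm hi}=\tau(s_-).\tag{6}$$
Every pair $(a,b)$ that can occur in (5) satisfies
$$\sigma_{\rm lo}\le b\le a\le\beta\sigma_{\rm hi},\tag{7}$$
because $a\le\tau(s_-+1)\le\sigma_{\rm hi}^2$ and $\sigma_{\rm hi}\le\beta$.

**Bounding the error:** Fix an output $h$ that satisfies (6). Write $p_j=\Pr(h(Z_j)=1)$ for $0\le j\le d$. We use two lemmas, both proved in Section 6.4.

**Lemma 2.** *Under (6), there are at least $d-k$ indices $j\in[d]$ such that every unit vector $w\in V$ satisfies*
$$|w_j|\le\frac5{\sigma_{\rm hi}}\big(\|\Pi_jw\|+\sigma_{\rm lo}\big).$$

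**Lemma 3.** *Draw $X$ from (5), with $a$, $b$ and $J=j$ fixed. Outside an event of probability at most $p_0+p_j+4d\zeta$, if $h(X)=1$ then some unit vector $w\in V$ satisfies*
$$aw_j\ge\frac{\zeta}{2\sqrt d}\big(\|\Pi_jw\|+b\big).$$

Let $j$ be one of the indices in Lemma 2. By (7), every unit vector $w\in V$ has
$$aw_j\le5\beta\big(\|\Pi_jw\|+b\big)<\frac{\zeta}{2\sqrt d}\big(\|\Pi_jw\|+b\big).$$
Let $p_j^+$ be the probability that $h$ predicts $1$ on a positive example with $J=j$. Lemma 3 now gives
$$p_j^+\le p_0+p_j+\eta/2.$$
Consequently,
$$\operatorname{err}_{P_T}(h)=\frac1d\sum_{j=1}^d\Big[\frac{1-\pi}2(p_0+p_j)+\pi(1-p_j^+)\Big]\ge\min\Big\{\pi,\frac{1-\pi}2\Big\}\Big(1-\frac kd\Big)\Big(1-\frac\eta2\Big).$$
Multiplying by the probability of (6) completes the proof. ∎

### 6.4 Proof of auxiliary lemmas for Theorem 2

#### 6.4.1 Proof of Lemma 2

Let $r_j$ be the number of singular values of $\Pi_j|_V$ above $\sigma_{\rm hi}$. Since $\|\Pi_jw\|\le\|\Pi_{j-1}w\|$ for every $w$, the min-max principle gives
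$$k\ge r_0\ge r_1\ge\dots\ge r_d=0.$$
Thus $r_j=r_{j-1}$ for at least $d-k$ indices. Fix such a $j$, and call the common value $r$.

Let $V_1\subset V$ be spanned by the top $r$ right singular vectors of $\Pi_j|_V$. Let $V_2\subset V$ be spanned by the bottom $\dim V-r$ right singular vectors of $\Pi_{j-1}|_V$. By (6),
$$\|\Pi_jv\|\ge\sigma_{\rm hi}\|v\|\quad(v\in V_1),\qquad\|\Pi_{j-1}u\|\le\sigma_{\rm lo}\|u\|\quad(u\in V_2).$$
These inequalities force $V_1\cap V_2=\{0\}$, so $V=V_1\oplus V_2$.

Write a unit vector $w\in V$ as $v+u$ in this decomposition, so that $\|u\|\le1+\|v\|$. By (7) we have $\sigma_{\rm lo}\le\sigma_{\rm hi}/2$. Therefore
$$\|\Pi_jw\|\ge\sigma_{\rm hi}\|v\|-\sigma_{\rm lo}\|u\|\ge\tfrac12\sigma_{\rm hi}\|v\|-\sigma_{\rm lo}$$
and
$$|w_j|\le\|v\|+\sigma_{\rm lo}\|u\|\le2\|v\|+\sigma_{\rm lo}.$$
Eliminating $\|v\|$ and using $\sigma_{\rm hi}\le1$ gives the claim. ∎

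#### 6.4.2 Proof of Lemma 3

Let $G=h^{-1}(0)$. For $i\in\{0,j\}$, call $Z_i$ *deep* if $Z_i\in G$ and $Z_i\pm\zeta e_l\in G$ for every $l>i$.

The convex set $G$ meets each line in an interval. Conditioning on all coordinates except the $l$th, the probability that $Z_i\in G$ while one of $Z_i\pm\zeta e_l$ is not in $G$ is at most $2\zeta$. Hence both $Z_0$ and $Z_j$ are deep outside an event of probability at most $p_0+p_j+4d\zeta$.

Suppose that both are deep and $X\notin G$. The set $G$ is nonempty, convex and invariant under translation by $V^\perp$. The separating hyperplane theorem, applied within $V$, gives a unit vector $w\in V$ with $\langle w,X-y\rangle\ge0$ for all $y\in G$. Applying this to $Z_i$ and the points $Z_i\pm\zeta e_l$ yields
$$\langle w,X-Z_i\rangle\ge\zeta\|\Pi_iw\|_\infty\ge\frac\zeta{\sqrt d}\|\Pi_iw\|,\qquad i\in\{0,j\}.$$
By (5),
$$aw_j=(1-b)\langle w,X-Z_j\rangle+b\langle w,X-Z_0\rangle.$$
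The result follows from $\|\Pi_0w\|=1$ and $b\le1/2$. ∎

### 6.5 Proof of Proposition 1

Let $S_0$ be the set of negative covariates. If it is empty, use the list $\{\mathbb R^d\}$, which makes no mistakes on the sample.

Otherwise, for each $z\in S_0$ consider the polyhedral cone
$$K_z=\{u:\langle u,x-z\rangle\le0\text{ for all }x\in S_0\}.$$
Its lineality space is generated by at most $2d$ vectors. Its pointed part is generated by its extreme rays, and each ray is determined by at most $d-1$ tight constraints. So $K_z$ has a generating set of size at most $2d+(n+1)^{d-1}$.

For each $z$ and each generator $u$, form the halfspace $\{x:\langle u,x-z\rangle>0\}$. None of these halfspaces meets $S_0$. Let $\mathcal L$ contain all unions of at most $k$ of them, so that $\log|\mathcal L|\le Ckd\log n$.

Let $w$ be the normal of the target halfspace, and let $z$ maximize $\langle w,\cdot\rangle$ over $S_0$. Then $w\in K_z$. By Carathéodory's theorem for cones, $w$ is a nonnegative combination of $d$ generators $u_1,\dots,u_d$, with repetitions allowed. Every positive example $x$ has $\langle w,x-z\rangle>0$, and hence $\langle u_i,x-z\rangle>0$ for some $i$.

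A uniformly random choice of $k$ of these $d$ indices covers each positive example with probability at least $k/d$. Thus
$$\mathbb E\min_{h\in\mathcal L}\widehat{\operatorname{err}}(h)\le\pi(1-k/d).$$
Unions of $k$ halfspaces have VC dimension $O(kd\log(2k))$ [BEHW89], so (2) gives the result. ∎

### 6.6 Proof of Theorem 3

Put $D=d+1$, $\rho=1/(40D^3n)$ and $\bar x=(x,1)$. We first construct one accurate classifier using the target. We then show that it belongs to a short list that depends only on the negative examples.

**Choosing coordinates:** The margin condition gives a linear function $\phi(\bar x)=\theta-\langle w,x\rangle$ that is at least $\gamma$ on negatives and at most $-\gamma$ on positives. Both classes have positive probability, so $|\theta|\le\sqrt d$.

Change each coefficient of $\phi$ by at most $\gamma/(2D)$, so that all coefficients have magnitude at least $\gamma/(2D)$. The margin remains at least $\gamma/2$. Let $\bar S$ contain $\bar x$ for every negative example $x$, together with the $D$ signed standard basis vectors on which $\phi$ is positive. Then $\bar S$ spans $\mathbb R^D$, and $\gamma/(2D)\le\phi\le3D$ on $\bar S$.

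As in the construction of barycentric spanners [AK08], choose $b_1,\dots,b_D\in\bar S$ to maximize
$$\big|\det\big(b_1/\phi(b_1),\dots,b_D/\phi(b_D)\big)\big|.$$
For any $x$, write $\bar x=\sum_jz_jb_j$. With $\ell_j^*=\log\phi(b_j)$, we have $\phi(\bar x)=\sum_je^{\ell_j^*}z_j$. Maximality and Cramer's rule give
$$e^{\ell_j^*}|z_j|\le\phi(\bar x)\qquad\text{for every negative example }x\text{ and every }j.\tag{8}$$

For $\ell\in\mathbb R^D$, define
$$A_\ell(x)=\sum_je^{\ell_j}z_j,\qquad\psi_\ell(x)=\frac{(e^{\ell_1}z_1,\dots,e^{\ell_D}z_D)}{A_\ell(x)}.$$
Adding a constant to all entries of $\ell$ changes neither $\psi_\ell$ nor the sign of $A_\ell$. We therefore regard $\ell$ as a point of the quotient of $\mathbb R^D$ by the constant vectors.

**Bracketing the weights:** The point $\ell^*$ lies in the bounded region
$$\{\ell:|\ell_j-\ell_l|\le2\log(3D/\gamma)\text{ for all }j,l\}.$$
This is the only place where the learner uses $\gamma$. Cut the region by the hyperplanes
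$$e^{\ell_j-\ell_l}|z_j/z_l|=t\rho,\qquad t=1,\dots,1/\rho+1,\tag{9}$$
for every negative example and every $j\ne l$ with $z_jz_l\ne0$. Let $Q$ be a closed cell that contains $\ell^*$. The following lemma, proved in Section 6.7, applies to every cell.

**Lemma 4.** *Let $Q=\{\ell:\ell_j-\ell_l\le c_{jl}\text{ for all }j\ne l\}$, where all $c_{jl}$ are finite. There is a list of $D^{O(D)}$ pairs in $Q\times Q$ with the following property. For each $\ell^*\in Q$, some listed pair $(\ell^1,\ell^2)$ has $\ell_j^*-\ell_l^*$ between $\ell_j^1-\ell_l^1$ and $\ell_j^2-\ell_l^2$, simultaneously for all $j,l$.*

Take such a pair, and abbreviate $A_i=A_{\ell^i}$ and $\psi^i=\psi_{\ell^i}$. Draw $g$ uniformly from $[-1,1]^D$, independently of the data. Define $h(x)=0$ if and only if
$$A_1(x)>0,\qquad A_2(x)>0,\qquad\big|\langle g,\psi^1(x)-\psi^2(x)\rangle\big|\le\frac1{4Dn}.\tag{10}$$
The functions $B_i(x)=\sum_jg_je^{\ell_j^i}z_j$ are affine in $x$, and $\langle g,\psi^i\rangle=B_i/A_i$. So $h$ has rank four.

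For both classes of examples we will choose an index $l$ with $z_l\neq0$ and use the ratios
$$r_j(\ell)=e^{\ell_j-\ell_l}z_j/|z_l|.$$
Their sum has the same sign as $A_\ell(x)$, and $\psi_\ell(x)=r(\ell)/\sum_jr_j(\ell)$.

**Negative examples:** Choose $l$ to maximize $e^{\ell_l^*}|z_l|$. Then $|r_j(\ell^*)|\le1$, and (8) gives $\sum_jr_j(\ell^*)\ge1$. By (9), each $r_j$ varies by at most $\rho$ on $Q$. Throughout $Q$, we therefore have $|r_j|\le2$ and $\sum_jr_j\ge1-D\rho\ge1/2$. It follows that $A_1,A_2>0$ and
$$\|\psi^1-\psi^2\|_\infty\le2\rho+8D\rho\le10D\rho.$$
Since $10D^2\rho=1/(4Dn)$, every negative example satisfies (10), whatever the value of $g$.

**Positive examples:** If $A_1\le0$ or $A_2\le0$, the example is classified correctly. Otherwise, we claim that
$$\Delta:=\|\psi^1-\psi^2\|_\infty\ge\frac1{4D}.$$
Suppose not, and choose $l$ to maximize $|\psi_l^1|$. The entries of $\psi^1$ sum to one, so $|\psi_l^1|\ge1/D$, and hence $|\psi_l^2|\ge|\psi_l^1|/2$. Using $r_j(\ell^i)=\psi_j^i/|\psi_l^i|$, we obtain
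$$|r_j(\ell^1)-r_j(\ell^2)|\le\frac{2\Delta}{|\psi_l^2|}\le\frac{4\Delta}{|\psi_l^1|}.$$
By Lemma 4, $r_j(\ell^*)$ lies between $r_j(\ell^1)$ and $r_j(\ell^2)$. Thus
$$\sum_jr_j(\ell^*)\ge\frac{1-4D\Delta}{|\psi_l^1|}>0.$$
This says that $\phi(\bar x)>0$, which is false for a positive example. The claim follows.

Now condition on all entries of $g$ except one at which $\Delta$ is attained. The last inequality in (10) then holds with probability at most $1/(4Dn\Delta)\le1/n$. We conclude that $\mathbb E_g\,\widehat{\operatorname{err}}(h)\le1/n$.

**The public list:** The learner draws $g$ and lists the classifiers (10) for all of the following choices:

- an ordered basis among the lifted negative examples and the signed standard basis vectors, of which there are at most $(n+2D)^D$;
- a cell for that basis, of which there are $(nD)^{O(D)}$, because (9) has $O(n^2D^5)$ hyperplanes;
- a pair from Lemma 4 for that cell.

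This list does not depend on the positive covariates, and $\log|\mathcal L|\le Cd\log(2dn)$.

A class described by a fixed Boolean formula in a bounded number of polynomial inequalities of bounded degree has VC dimension at most linear in its number of real parameters [GJ95]. After clearing denominators, (10) has this form with $4D$ parameters. Applying (2) with $v=O(d)$ proves the theorem. ∎

### 6.7 Proof of Lemma 4

Modulo constant vectors, $Q$ is a polytope of dimension at most $D-1$ with at most $D^{2D}$ vertices. By Carathéodory's theorem, $\ell^*$ is a convex combination of at most $D$ vertices. Let $\ell^1$ be one whose weight is at least $1/D$. Write
$$s_{jl}=c_{jl}-(\ell_j^1-\ell_l^1)\ge0,\qquad u=\ell^*-\ell^1.$$
The slack of each constraint is an affine function that is nonnegative on $Q$. Its value at $\ell^*$ is therefore at least $s_{jl}/D$, which means that
$$u_j-u_l\le(1-1/D)\,s_{jl}.\tag{11}$$

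Relabel the coordinates so that $u_1\le\dots\le u_D$. For $i<D$, put
$$m_i=\min\{s_{jl}:l\le i<j\}.$$
By (11), the gap $u_{i+1}-u_i$ lies in $[0,m_i]$. Round it up to a multiple of $m_i/D^2$, leaving it at zero if $m_i=0$. Let $u'$ be a vector with these rounded gaps, and set $\ell^2=\ell^1+u'$.

For $j>l$, each of the fewer than $D$ gaps between $l$ and $j$ grows by at most $s_{jl}/D^2$. Hence
$$0\le u_j-u_l\le u_j'-u_l'\le u_j-u_l+s_{jl}/D\le s_{jl}.$$
The first two inequalities give the bracketing property. The last shows that $\ell^2$ satisfies the constraints with $j>l$. Those with $j<l$ hold because $u_j'-u_l'\le0\le s_{jl}$. So $\ell^2\in Q$.

The pair $(\ell^1,\ell^2)$ is determined by a vertex, an ordering of the coordinates, and $D-1$ integers between $0$ and $D^2$. There are $D^{O(D)}$ such choices. ∎
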